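# Implicit Regularization Towards Rank Minimization Ends at the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent often produces low-rank weight matrices, and this has been proposed as a reason why neural networks generalize. We test the proposal by changing the norm in which the optimizer descends. Steepest descent in the Schatten $p$-norm is gradient descent for $p=2$ and an idealized Muon for $p=\infty$. On linear networks with one output, the choice of $p$ has no effect. For depth-2 leaky ReLU networks, trained for infinite time from the same random initialization, we prove that $p=2$ is a sharp threshold. On most high-dimensional datasets of size $n$, the stable rank is bounded for $p\le2$, while for every $p>2$ the approximate rank is $n$ up to logarithmic factors. Generalization changes at the same point. Learning halfspaces with margin $\Delta$ takes $\tilde\Theta(\Delta^{-\max\{2,p\}})$ samples, and for $p=\infty$ no dimension-independent sample size suffices. The negative results also hold for ReLU.

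## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides among them. Razin and Cohen (2020) proposed that gradient-based training picks solutions of low rank, and that this may explain generalization. For linear networks there is good evidence for such a bias (Ji and Telgarsky, 2019; Li et al., 2021).

Timor, Vardi and Shamir (2023) asked how much of it survives a ReLU. They showed that gradient flow (GF) can miss low-rank solutions when two neurons are trained on two points. They also showed that deep networks of maximal Euclidean margin have low stable rank on average over the layers. Later, Frei et al. (2023) and Kou et al. (2023) proved that gradient descent reaches bounded stable rank in depth-2 networks on nearly orthogonal data.

Two questions remain. Is the low-rank bias of nonlinear networks a property of gradient-based training, or of the Euclidean norm? And what happens to generalization without it? To answer them, one needs to remove the bias while keeping the architecture, data, loss and initialization fixed. We do so with steepest descent in the Schatten $p$-norm. Our results are as follows.

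- **Rank.** We consider depth-2 leaky ReLU networks on $n$ nearly orthogonal inputs with arbitrary labels. For $p\le2$, the stable rank of the first layer is bounded in the limit. For every $p>2$, capturing even one percent of its squared Frobenius norm requires rank $n/\mathrm{polylog}(n)$, although the limit has rank at most $n$.
- **Generalization.** The same networks learn halfspaces with margin $\Delta$ from $\tilde\Theta(\Delta^{-\max\{2,p\}})$ samples. With fewer samples and $p>2$, they can fit the training set and then predict at chance level. For $p=\infty$ this happens at a constant margin, however large the sample.
- **Maximum-margin networks.** At every depth, maximizing the margin with $p>2$ leaves the first layer with approximate rank $\Omega(n)$. On a spherical mixture in dimension $d$, depth-2 maximum-margin networks need $\tilde\Theta(d^{2-2/p})$ samples.

The first two items concern the training trajectory itself, and do not assume that it reaches a global optimum. Their negative halves hold for ReLU too. For ReLU trajectories our upper bound on the sample size is weaker, namely $\tilde O(\Delta^{-2\max\{2,p\}})$. We work in continuous time and without momentum.

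### Additional Related Work

Lyu and Li (2020) proved that GF on homogeneous networks increases a smoothed margin and approaches KKT points of the maximum-margin problem. Tsilivis et al. (2025) and Gronich and Vardi (2026) extended this to other norms, and the latter also treat Muon (Jordan et al., 2024) on smooth models. These results do not say which KKT point is reached. Fan et al. (2025) treat Schatten norms for linear classifiers, and Pethick (2026) studies the choice of $p$ for optimization. Jacot (2023) develops the effect of depth on rank under the Euclidean norm.

Muon is known empirically to flatten spectra. Beneventano et al. (2026) prove a one-step form of this under alignment assumptions, and Ruan et al. (2026) compare effective ranks in a stylized model. Braun et al. (2026) study overfitting of spectral descent for linear classifiers with a matrix parameter. Our effect is caused by the activation and disappears when the activation is linear.

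The value $p=2$ is a known threshold for *uniform convergence*. Golowich et al. (2018) gave width-dependent lower bounds on Rademacher complexity for $p>2$. Vardi et al. (2022) showed that spectral norm bounds do not give width-independent guarantees at depth 2. Such results show that badly generalizing networks exist. We show that training finds them.

We take from Telgarsky (2023) the plan of earning a margin early in training and keeping it by monotonicity. Our main technical step extends the early phase far beyond the range in which all pre-activations are guaranteed to stay close to their initial values. It plays the role of the loss-ratio bound of Chatterji and Long (2021).

**Organization.** Sec. 2 sets up the problem. Secs. 3 and 4 give the results on rank and on generalization, and Sec. 5 treats maximum-margin networks. Sec. 6 explains the arguments, and the appendices contain the proofs.

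## 2 Preliminaries

**Notations.** A matrix $W$ has singular values $s_1\ge s_2\ge\cdots$. Its Schatten norm $\|W\|_p$ is their $\ell_p$ norm. Thus $\|W\|_2=\|W\|_F$, and $\|W\|_\infty=\|W\|_\sigma$ is the spectral norm. We write $p'$ for the conjugate exponent and $\|\cdot\|$ for the Euclidean norm of a vector. The fraction of the energy in the top $r$ singular values is
$$\mathcal E_r(W):=(s_1^2+\dots+s_r^2)/\|W\|_F^2 ,$$
so the stable rank is $1/\mathcal E_1(W)$. For a sample of size $n$ we set
$$R:=n^{1/p},\qquad L:=1+\log R .$$
For $p=\infty$ we have $R=L=1$.

**Neural networks.** A depth-2 network of width $m$ is $N_\theta(x)=a^\top\sigma(Wx)$, where $\theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$. The activation is $\sigma(z)=\max\{z,\alpha z\}$ with $\alpha\in[0,1)$, and ReLU is the case $\alpha=0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $\alpha$.

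For every $p$ we use the same initialization. The entries of $W(0)$ are $\mathcal N(0,1/d)$, those of $a(0)$ are uniform in $\{\pm1\}$, and all are independent. Given a failure probability $\delta$, the network is *wide* if $m\ge C(nd/\delta)^C$. When a margin $\Delta\le1$ is specified, we require $m\ge C(nd/(\Delta\delta))^C$.

**Optimization problem and steepest flow.** The training set is $(x_i,y_i)_{i=1}^n$, with $\|x_i\|\le2$ and $y_i=\pm1$. The matrix $X$ has columns $x_i$. We minimize
$$\mathcal L(\theta)=\sum_i\ell(q_i),\qquad q_i:=y_iN_\theta(x_i),$$
where $\ell$ is the exponential or the logistic loss. Let $\|\theta\|$ be either $(\|W\|_p^2+\|a\|^2)^{1/2}$ or $\max\{\|W\|_p,\|a\|\}$. All results hold for both choices.

A *$p$-flow* is an absolutely continuous curve such that, for almost every $t\geq0$,
$$\dot\theta(t)\in\operatorname*{argmin}_{\|v\|\le1}\,\langle\Gamma_t,v\rangle\quad\text{for some }\Gamma_t\text{ in the Clarke subdifferential }\partial\mathcal L(\theta(t)).$$
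We also require the rows of $\dot W$ to lie in the span of the inputs. For $p<\infty$ this is automatic whenever the gradient in $W$ is nonzero. For $p=\infty$ it holds for the orthogonalized gradient. Such curves exist (Appendix A), and our theorems apply to all of them.

With the first norm, the 2-flow is GF up to a change of time. With the second, the $\infty$-flow is Muon with exact orthogonalization and no momentum. If the activation were linear, the gradient in $W$ would have rank one, and its normalized version would be a steepest direction for every $p$.

The *normalized margin* is
$$\gamma(\theta):=\frac{\min_iq_i}{\|a\|\,\|W\|_p}.$$
A *limit direction* is a limit point of $W(t)/\|W(t)\|_p$ as $t\to\infty$. We use the next result only for $p=2$.

**Lemma 1** (Tsilivis et al., 2025; Gronich and Vardi, 2026). *If the loss along a $p$-flow falls below $\ell(0)$, then every limit point of $\theta(t)/\|\theta(t)\|$ is a positive multiple of a KKT point of the problem $\min\frac12\|\theta\|^2$ subject to $q_i\ge1$ for all $i$.*

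## 3 Steepest flow has bounded stable rank if and only if $p\le2$

We work in the high-dimensional regime in which the low-rank bias of GF is best understood.

**Assumption 1.** *The inputs have unit norm, and $|x_i^\top x_j|\le c/(n\log^2(en))$ for $i\ne j$, where $c$ is sufficiently small.*

Uniformly random unit vectors satisfy this with high probability once $d\ge Cn^2\log^5n$. The labels are arbitrary. We begin with the low-rank side.

**Theorem 1.** *Let $1\le p\le2$ and $\alpha>0$. Suppose that Assumption 1 holds and the network is wide. With probability at least $1-\delta$, the loss of every $p$-flow tends to zero, and every limit direction has stable rank at most $C$.*

For $p=2$ this is a variant of the results of Frei et al. (2023) and Kou et al. (2023), who keep the output layer fixed. It holds here for the same networks and initialization as the next theorem, in which any increase of $p$ reverses the conclusion.

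**Theorem 2.** *Let $2<p\le\infty$ and $\alpha\in[0,1)$. Suppose that Assumption 1 holds and the network is wide. With probability at least $1-\delta$, the loss of every $p$-flow tends to zero, and every limit direction $\bar W$ satisfies*
$$\mathcal E_r(\bar W)\le CL^4\left(\frac rn\right)^{1-2/p}\qquad\text{for all }r\ge1 .$$

Taking $r=1$ shows that the stable rank is at least $cn^{1-2/p}/L^4$. Taking $r$ larger shows that a matrix of rank $n^{0.99}$ captures a vanishing fraction of the energy, for every fixed $p>2$.

The rows of $\bar W$ lie in the span of the inputs, so its rank is at most $n$. Up to logarithms, the flow therefore maximizes the approximate rank. It does so although the data are linearly separable and a first layer of rank one would suffice.

## 4 The sample complexity of steepest flow is $\Delta^{-\max\{2,p\}}$

A distribution has *margin* $\Delta\in(0,1]$ if there is a unit vector $w_*$ such that $\|x\|\le2$ and $y\,w_*^\top x\ge\Delta$ almost surely. The optimal dimension-independent sample complexity for such distributions, at constant error, is $\Theta(\Delta^{-2})$. We write $\mathrm{err}(\theta):=\Pr[yN_\theta(x)\le0]$.

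**Theorem 3.** *Let $1\le p\le\infty$. Train a wide network on $n$ samples from a distribution with margin $\Delta$, and set*
$$\gamma_0:=\max\left\{\frac{\alpha\Delta}2,\ \frac{c\Delta^2}{\log(mn/\delta)}\right\},\qquad \rho:=\min\{n,d\}^{\max\{0,\,1/2-1/p\}}.$$
*With probability at least $1-\delta$, every $p$-flow satisfies*
$$\limsup_{t\to\infty}\mathrm{err}(\theta(t))\le\frac{C\rho}{\gamma_0\sqrt n}+C\sqrt{\frac{\log(2/\delta)}n}.$$

The factor $\rho$ bounds $\|\bar W\|_F/\|\bar W\|_p$, and it could be replaced by a constant if the limit had bounded stable rank. For $\alpha>0$ and $p<\infty$, the theorem says that $O(\Delta^{-\max\{2,p\}})$ samples suffice. Our main result is that the flow really pays this factor.

**Theorem 4.** *Let $2<p\le\infty$, $\alpha\in[0,1)$, $n\ge\log_2(4/\delta)$ and $d\ge4n^2/\delta$. For every*
$$\Delta\le c\,n^{-1/p}/L^2$$
*there is a distribution with margin $\Delta$ and equally likely labels such that the following holds. If a wide network is trained on $n$ samples, then with probability at least $1-\delta$ the loss of every $p$-flow tends to zero, while*
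$$\mathrm{err}(\theta(t))\ge\frac12-\frac nd\qquad\text{for all sufficiently large }t .$$

For finite $p$, failure thus persists up to $n=c\Delta^{-p}/\log^{2p}(e/\Delta)$. For leaky ReLU, Thms. 3 and 4 determine the exponent exactly. For $p=\infty$, failure occurs at a constant margin for arbitrarily large $n$. By Thm. 3, GF on the same distribution then has error $\tilde O(n^{-1/2})$, for ReLU as well.

The distribution is simple. For a small $\beta$ depending on $n$, it is
$$x=\Delta y\,e_1+\frac\beta2\,e_2+\mathbf 1[y=-1]\,e_J,\qquad J\text{ uniform in }\{3,\dots,d\}.\tag{1}$$
The first coordinate determines the label, and each negative example also carries an identifier. The flow memorizes the identifiers, and it classifies every example with a new identifier as positive.

## 5 Maximum-margin networks have the same bias

One might hope that the flow is merely stuck, and that a global optimum or a deeper network behaves better. In this section the activation is ReLU. For a fully-connected network of depth $k$, consider
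$$\min\ \sum_{l=1}^k\|W_l\|_p^2\qquad\text{s.t.}\qquad y_iN_\theta(x_i)\ge1\ \text{ for all }i.\tag{2}$$
For $p=2$ this is the problem studied by Timor et al. (2023).

**Theorem 5.** *Let $2<p\le\infty$. Suppose that $X$ has $n$ singular values in $[1/2,2]$, and that each label occurs $n/2$ times. For every depth $k\ge2$ and width at least $4n$, every solution of (2) satisfies*
$$\mathcal E_r(W_1)\le512\,(r/n)^{1-2/p}\qquad\text{for all }r\ge1.$$

The bound does not depend on the depth. The next theorem shows that maximum-margin networks also fail when both classes have the same noise and the samples outnumber the dimensions.

**Theorem 6.** *There are absolute constants $\pi_0,c,C>0$ such that the following holds for $2<p\le\infty$. Let $x=(\Delta y,\xi)$, where $\Pr[y=-1]=\pi_0$ and $\xi$ is an independent uniform unit vector in $\mathbb R^d$. Suppose that $\sqrt{\log(d)/d}\le\Delta\le1$, $d\geq C$, and*
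$$Cd\le n\le c\,d^{1-2/p}/\Delta^2 .$$
*With probability at least $0.9$, for all sufficiently large widths, every depth-2 solution of (2) misclassifies at least $99\%$ of the negative class.*

These solutions have normalized margin at least $\Delta/2$. By the proof of Thm. 3, they generalize once $n\gg d^{1-2/p}/\Delta^2$, so the threshold is sharp. At the smallest permitted $\Delta$ it is $\tilde\Theta(d^2)$ for the spectral norm, whereas $\tilde O(d)$ samples suffice for the Frobenius norm.

## 6 Proof ideas

### 6.1 Theorems 2 and 4

Take orthonormal inputs and a unit vector $a$. The network can obtain outputs of constant size in two ways. It can map each class to one vector, which costs $\sqrt n$ in every Schatten norm. It can also map the inputs to $n$ orthogonal vectors with random signs, supported on neurons with the appropriate output sign. The activation turns each such vector into one with a positive mean, so a single readout detects all of them. This costs $R=n^{1/p}$, which is of smaller order exactly when $p>2$.

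Both theorems follow once we show that the flow attains normalized margin $\tilde\Omega(1/R)$. Such a margin forces high rank. In (1) it also exceeds $2\Delta$, so flipping the first coordinate cannot change a prediction.

Rescale so that the initial pre-activation vectors have length about 1. Then $W$ has norm about $R$ on the span of the data. All pre-activations stay near their initial values for a short constant time. This earns an unnormalized margin of order $1/R$, hence a normalized margin of only $1/R^2$. We must follow the flow for time nearly $R$, during which the speed limit allows a single pre-activation vector to move many times its length.

Call a point *intact* if its pre-activations have moved little. We bound the progress of the flow from below by a test direction with two parts. On intact points we use $W(0)$ with its rows and columns flipped in sign. On the other points we use the current weights and homogeneity. The margin then grows linearly, provided that the number of non-intact points at time $t$ is sufficiently small compared with $t^p$. The speed limit alone gives $O(t^p)$, which is not enough.

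To improve this count, we separate points by their weight in the gradient. A point that moves quickly must increase its own margin, which lowers its weight. Its weight can recover only as fast as the smallest margin grows. So a point cannot move far while its weight is small. On the other hand, many intact points of large weight would produce a large gradient, and the integral of the gradient norm is bounded. Together these facts improve the count to $\tilde O(t^{p+1}/R)$.

### 6.2 Theorems 1, 3, 5 and 6

For Thms. 1 and 3, a rank-one test direction built from $w_*$ bounds the margin from below. For Thm. 5, we track the area spanned by the representations of two oppositely labeled points, which accounts for the cost of each additional layer. For Thm. 6, memorizing the minority class gives a margin larger than the uniform-convergence error on the majority class.

## A Basic properties of the flow

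Following Lyu and Li (2020), define the smoothed margin $Q:=\ell^{-1}(\mathcal L)$. Define also the weights $\lambda_i:=\ell'(q_i)/\ell'(Q)$. Then $q_i\ge Q$ for all $i$. Both losses are log-concave, so $-\ell'/\ell$ is nondecreasing, which gives $\sum_i\lambda_i\ge1$. When $Q\ge0$ we also have
$$\sum_i\lambda_i\le2,\qquad e^{Q-q_i}\le\lambda_i\le2e^{Q-q_i}.\tag{3}$$
This is immediate for the exponential loss. For the logistic loss, use $\lambda_i=(1+e^Q)/(1+e^{q_i})$ and $|\ell'(z)|\le\ell(z)\le e^{-z}$.

The subgradient $\Gamma_t/\ell'(Q)$ of $Q$ has components
$$G=\sum_i\lambda_iy_ib_ix_i^\top,\qquad G_a=\sum_i\lambda_iy_i\sigma(Wx_i),$$
where $b_i=a\odot\sigma'(Wx_i)$ and $\sigma'$ takes some value in $[\alpha,1]$ at each zero. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, almost everywhere and for every choice of these values,
$$\dot q_i=y_ib_i^\top\dot Wx_i+y_i\dot a^\top\sigma(Wx_i).\tag{4}$$

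Write $g:=\|G\|_{p'}$. By the definition of the flow, $\dot Q$ is the dual norm of $(G,G_a)$. Therefore
$$\dot Q=g\|\dot W\|_p+\|G_a\|\|\dot a\|\ \ge\ \sqrt{g^2+\|G_a\|^2}.\tag{5}$$
When $Q\ge0$, homogeneity gives
$$\langle G,W\rangle=\langle G_a,a\rangle=\sum_i\lambda_iq_i\ge Q.\tag{6}$$

We call $y_ib_i^\top Ux_i$ the *gain* of a matrix $U$ on point $i$. If all gains are at least $z\ge0$, then $g\ge z/\|U\|_p$.

**Existence.** Replace $Q$ by a mollification. The steepest-ascent inclusion, restricted to the permitted velocities, is then upper semicontinuous with nonempty compact convex values. So it has a global 1-Lipschitz solution. As the mollification vanishes, a subsequence converges locally uniformly to a curve $\theta$.

Limit points of the mollified gradients lie in $\partial Q(\theta(t))$. By Fatou's lemma, $Q(t)-Q(0)$ is at least the integral of the smallest dual norm in $\partial Q$. By (4), $\dot Q$ is at most that smallest norm. Equality follows almost everywhere, so $\theta$ is a $p$-flow.

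The next lemma is a layerwise form of the margin monotonicity of Lyu and Li (2020) and Tsilivis et al. (2025).

**Lemma 2.** *Suppose that $Q(t_1)>0$. Then $\mathcal L\to0$ and $\|W\|_p\to\infty$. Let $B(t):=B_1+\int_{t_1}^t\|\dot W\|_p$ with $B_1>0$. If $Q\le Bg$ for almost all $t\ge t_1$, then*
$$\liminf_{t\to\infty}\gamma(\theta(t))\ge\frac{Q(t_1)}{B_1\|a(t_1)\|}.$$

*Proof.* By (6), $\dot Q\ge2Q/(\|\theta(0)\|+t)$, so $Q=\Omega(t^2)$. Since $\|a\|=O(t)$, we get $\|W\|_p\to\infty$.

Let $A(t):=\|a(t_1)\|+\int_{t_1}^t\|\dot a\|$, so that $A\ge\|a\|$. By (5) and (6), $\dot Q/Q\ge\dot B/B+\dot A/A$. Thus $Q/(AB)$ is nondecreasing. The claim follows because $\|W\|_p\le B+O(1)$. ∎

**Rescaled units.** Divide $W$ and time by $\sqrt{m/d}$. Divide $a,b_i,G$ by $\sqrt m$, and divide $q_i,Q$ by $\Lambda:=m/\sqrt d$. Then $W(0)$ has $\mathcal N(0,1/m)$ entries, and
$$\|a(0)\|=1,\qquad\|\dot W\|_p\le1,\qquad\|\dot a\|\le d^{-1/2},\qquad\dot Q\ge g .$$
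The normalized margin, identity (4), the bound $\langle G,W\rangle\ge Q$ and Lemma 2 are unchanged. In (3), the exponent becomes $\Lambda(Q-q_i)$.

Put $\kappa:=(1-\alpha)/24$. Let $D$ be the diagonal matrix of the signs of $a(t)$, with $\operatorname{sign}0=1$.

**Lemma 3.** *Fix a set $\mathcal V$ of at most $2n$ vectors that contains the inputs, and let $\Pi$ project onto its span. For a wide network, the following hold in rescaled units with probability at least $1-\delta/4$.*

1. *We have $\|W(0)\Pi\|_\sigma\le2$. Also, $|q_i(0)|$, $|Q(0)|$ and $1/\Lambda$ are at most $m^{-1/4}$.*
2. *Let $v\in\mathcal V$. Whenever $\|a-a(0)\|\le\kappa$ and $\|Wx_i-W(0)v\|\le\kappa\|v\|$, we have $b_i^\top DW(0)v\ge2\kappa\|v\|$.*

*Proof.* The spectral bound is standard for Gaussian matrices. Each $q_i(0)$ has mean zero and variance at most $4/m$, and $|Q(0)|\le n(\max_i|q_i(0)|+1/\Lambda)$. Chebyshev's inequality gives part 1.

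Let $z_0:=W(0)v$, and let $|a|$ denote the entrywise absolute value. The variable $|a(0)|^\top\sigma(z_0)$ has mean $(1-\alpha)\|v\|/\sqrt{2\pi}$ and variance at most $\|v\|^2/m$. So with the required probability it is at least $8\kappa\|v\|$ for all $v\in\mathcal V$.

For $z:=Wx_i$ we have $b_i^\top Dz=|a|^\top\sigma(z)$, and $\|b_i\|\le\|a\|\le2$. Hence
$$b_i^\top Dz_0\ge|a|^\top\sigma(z_0)-4\|z-z_0\|\ge(8\kappa-2\kappa-4\kappa)\|v\|.\qquad∎$$

## B Proofs of Thms. 1 and 3

**Lemma 4.** *Suppose that the training set has margin $\Delta$ and the network is wide. With probability at least $1-\delta/2$, every $p$-flow has $\mathcal L\to0$ and $\liminf\gamma(\theta(t))\ge\gamma_0$.*

*Proof.* Use rescaled units, and set $K:=\sqrt{2\log(8mn/\delta)}$. With probability at least $1-\delta/2$, Lemma 3 holds and every entry of every $W(0)x_i$ has absolute value at most $K\|x_i\|/\sqrt m$.

The matrix $\operatorname{sign}(a)w_*^\top/\sqrt m$ has norm 1. Testing $G$ against it gives
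$$g\ge\frac\Delta{\sqrt m}\sum_i\lambda_i\sum_j|b_{ij}|.\tag{7}$$
For $t\le\kappa$, Lemma 3 with $v=x_i$ implies $\sum_j|b_{ij}|/\sqrt m\ge2\kappa/K$. So $g\ge2\kappa\Delta/K$ on this interval, and $Q(\kappa)\ge\kappa^2\Delta/K>0$.

At all times, (7) also gives $\langle G,W(0)\rangle\le2Kg/\Delta$. By (6), for $t\geq\kappa$,
$$Q\le g\,\bigl(\|W-W(0)\|_p+2K/\Delta\bigr).$$
Lemma 2 with $t_1=\kappa$ and $B_1=\kappa+2K/\Delta$ yields $\liminf\gamma\ge c\Delta^2/K^2$.

For the other term in $\gamma_0$, return to the original units and let $Q(t_1)>0$. Testing against $aw_*^\top$ gives $g\ge\alpha\Delta\|a\|$, and (6) gives $\|G_a\|\ge Q/\|a\|$. By (5), $\dot Q\ge\sqrt{2\alpha\Delta Q}$, so $Q(t)\ge\alpha\Delta(t-t_1)^2/2$. Both $\|a\|$ and $\|W\|_p$ are at most $t+O(1)$, which gives $\liminf\gamma\geq\alpha\Delta/2$. ∎

*Proof of Thm. 3.* The matrix $W-W(0)$ has rank at most $\min\{n,d\}$. Hence $\limsup\|W\|_F/\|W\|_p\le\rho$. By Lemma 4, for all large $t$ the function $N_\theta/\min_iq_i$ has training margin 1 and belongs to the class of networks with $\|a\|\|W\|_F\le2\rho/\gamma_0$.

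By homogeneity and the contraction inequality, networks with $\|a\|\|W\|_F\le B$ have Rademacher complexity at most $4B/\sqrt n$ (cf. Neyshabur et al., 2015). The margin bound of Koltchinskii and Panchenko (2002) now applies. It says that, with probability at least $1-\delta/2$, every function in this class with training margin 1 has error $O(B/\sqrt n+\sqrt{\log(2/\delta)/n})$. ∎

*Proof of Thm. 1.* By Assumption 1, the singular values of $X$ lie in $[1/2,2]$. The vector $X(X^\top X)^{-1}y$ shows that the data have margin $\Delta=1/(2\sqrt n)$. Also, every network satisfies
$$\sqrt n\,\min_iq_i\le\|a\|\|WX\|_F\le2\|a\|\|W\|_F.\tag{8}$$

Let $p<2$. Lemma 4 and (8) give $\|\bar W\|_F\ge\alpha/8$. Since $\|\bar W\|_p=1$, we have $\|\bar W\|_F^2\le\|\bar W\|_\sigma^{2-p}$. So the stable rank is at most $(8/\alpha)^{2p/(2-p)}$.

Let $p=2$. By Lemmas 1 and 4, it suffices to consider a KKT point. It satisfies
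$$\nu W=\sum_i\nu_iy_ib_ix_i^\top,\qquad\nu\|W\|_F^2=\sum_i\nu_i>0$$
for some nonnegative $\nu,\nu_i$. Multiplying the first identity by $a^\top$ on the left and $w_*$ on the right gives $\|W\|_\sigma\ge\alpha\Delta\|a\|\|W\|_F^2$. By (8), this is at least $\alpha\|W\|_F/4$. ∎

## C Proofs of Thms. 2 and 4

**Lemma 5.** *Let $2<p\le\infty$ and $d\ge n$. For a sufficiently small constant $\varepsilon$, set*
$$\beta:=\frac\varepsilon{RL},\qquad\mu:=\frac{\varepsilon^2}{nL^2}.$$
*Let $I\subseteq[n]$ and $x_i=\xi_i+u_i$, where $(\xi_i)_{i\in I}$ are orthonormal and $\xi_i=0$ for $i\notin I$. Assume the following.*

- *For all $i,j$, we have $\|u_j\|\le\beta$ and $|\xi_i^\top u_j|\le\mu$.*
- *The vectors $\xi_i,u_i$ together span a space of dimension at most $|I|+2$.*
- *If $j\notin I$, then $y_j=1$, $\|u_j\|\ge\beta/2$, and $u_j$ is orthogonal to every $\xi_i$.*

*For a wide network, with probability at least $1-\delta/4$, every $p$-flow has $\mathcal L\to0$, $\|W\|_p\to\infty$ and*
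$$\liminf_{t\to\infty}\gamma(\theta(t))\ge\frac c{RL^2}.$$

*Proof.* Work in rescaled units, on the event of Lemma 3 for the vectors $\xi_i$ and $x_i$. Since the network is wide, $m^{-1/4}\le\kappa^2\beta/32$. Set
$$t_0:=\kappa/4,\qquad\psi_*:=(\kappa/8)\,e^{-3/t_0-3},\qquad T:=\max\{t_0,\ \varepsilon_1\beta R^2\}.$$
We choose $\varepsilon$ small in terms of $\kappa$, and then $\varepsilon_1\le t_0$ small in terms of $\kappa$ and $p$. The constants in Steps 1–5 depend on neither.

Since $T\le t_0R$ and $R\le\sqrt d$, on $[0,T]$ we have
$$\|\dot a\|\le1/R,\qquad\|a-a(0)\|\le\kappa,\qquad\|b_i\|\le2,\qquad\|W\Pi\|_\sigma\le2+t .$$
For $S\subseteq I$, let $P_S$ project onto the span of $(\xi_i)_{i\in S}$. With $\eta:=\sqrt n\,\mu$, we have $\|P_Su_j\|\le\eta\le\varepsilon\beta/L$.

**Step 1: intact points.** The *speed* of $i\in I$ is $v_i:=\|\dot W\xi_i\|$. For finite $p$, Jensen's inequality gives
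$$\xi_i^\top(\dot W^\top\dot W)^{p/2}\xi_i\ge v_i^p,\qquad\text{and hence}\qquad\sum_{i\in I}v_i^p\le1.\tag{9}$$
Call $i\in I$ *intact* at time $t$ if $\int_0^tv_i\le\kappa/2$. The set $H(t)$ of intact points shrinks with time, and $H(t_0)=I$. Let $M(t):=|I\setminus H(t)|$.

An intact point satisfies $\|Wx_i-W(0)\xi_i\|\le\kappa/2+(2+T)\beta\le\kappa$. For $S\subseteq H(t)$, define
$$F_S:=DW(0)\sum_{i\in S}y_i\xi_i\xi_i^\top .$$
Then $\|F_S\|_\sigma\le2$ and $\|F_S\|_p\le2|S|^{1/p}$. By Lemma 3,
$$\text{the gain of }F_S\text{ on }j\ \text{ is at least }\ 2\kappa\,\mathbf 1[j\in S]-4\eta.\tag{10}$$
In particular, the gain is at least $\kappa$ on $S$.

**Step 2: the interval $[0,t_0]$.** Consider
$$U:=DW(0)(\Pi-P_I)+(5\beta/\kappa)F_I .$$
Its gain on $j\in I$ is at least $-4\beta+5\beta=\beta$. Its gain on $j\notin I$ equals $b_j^\top DW(0)x_j$, which is at least $\kappa\beta$ by Lemma 3. Also, $\|U\|_p\le3+10\varepsilon/\kappa\le4$.

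Thus $\dot Q\ge\kappa\beta/4$ and $Q(t_0)\ge\kappa^2\beta/32$. Define
$$\psi(t):=\min\{1,\ Q(t)/(\beta t)\}.$$
We have shown that $\psi(t_0)\ge\kappa/8$. Steps 3–5 show that $\psi(T)\ge\psi_*$. There is nothing to prove if $T=t_0$, so in those steps $p<\infty$ and $T=\varepsilon_1\beta R^2$.

**Step 3: a differential inequality.** For $t\in[t_0,T]$ we have $2+t\le9t/\kappa$. Consider
$$U:=W(\Pi-P_H)+\tau F_H,\qquad\tau:=19\beta t/\kappa^2 .$$
Its gain on $j\in H$ is at least $-2(2+t)\beta+\tau\kappa\ge\beta t$.

For $j\notin H$ we have $(\Pi-P_H)x_j=x_j-P_Hu_j$. So the gain on $j$ is at least $q_j-2(2+t)\eta-4\tau\eta$.

The projection $\Pi-P_H$ has rank at most $M+2$. Splitting $W$ into $W-W(0)$ and $W(0)$ gives
$$\|U\|_p\le t+2M^{1/p}+3+2\tau R .$$
Therefore, for a constant $C_0$ that depends only on $\kappa$,
$$g\ge\beta\,\frac{\psi-C_0\varepsilon/L}{1+C_0\varepsilon/L+(3+2M^{1/p})/t}.\tag{11}$$
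Where $\psi<1$ we have $t\dot\psi/\psi\ge g/(\beta\psi)-1$. Almost everywhere else, $\dot\psi=0$. Hence
$$\frac d{dt}\log\psi\ge-\frac{2C_0\varepsilon}{L\psi t}-\frac{3+2M^{1/p}}{t^2}.\tag{12}$$

Choose $\varepsilon\le\psi_*/(2C_0)$. Let $T'\le T$ be maximal such that $\psi\ge\psi_*$ on $[t_0,T']$. By (9) and Minkowski's inequality, $M^{1/p}\le2t/\kappa$. So (11) gives
$$g\ge c_1\beta\qquad\text{on }[t_0,T'].\tag{13}$$

**Step 4: few points cease to be intact.** We claim that for every $t\in[t_0,T']$,
$$M(t)\le\frac{C\,t^{p+1}}{\beta R^2}.\tag{14}$$

*An upper bound on the margin.* We have
$$Q(t)\le Ct/R.\tag{15}$$
If some $j\notin I$ exists, this follows from $q_j\le2(2+t)\beta$. Otherwise $I=[n]$, and by (9) some $i$ has $\|(W(t)-W(0))\xi_i\|\le t/R$. For that point, $q_i(t)\le|q_i(0)|+4t/R+2(t/R+\beta t)$, which gives (15).

*A fast point increases its own margin.* The matrix $\dot W$ is a multiple $\nu V$, with $\nu\in[0,1]$, of the maximizer $V$ of $\langle G,\cdot\rangle$ over the Schatten unit ball. Equality in Hölder's inequality gives $G^\top V=g\,(V^\top V)^{p/2}$. By (9) and $\nu\ge\nu^p$,
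$$(G\xi_i)^\top\dot W\xi_i\ge g\,v_i^p .$$
By (3), $\|G\xi_i-\lambda_iy_ib_i\|\le4\mu$. So $r_i:=y_ib_i^\top\dot W\xi_i$ satisfies
$$\lambda_ir_i\ge gv_i^p-4\mu v_i .$$
Call $i$ *fast* if $v_i\ge C_1/R$, where $C_1^{p-1}=8/c_1$, and *slow* otherwise. Since $\mu\le\beta R^{1-p}$, inequality (13) gives
$$\lambda_ir_i\ge c_1\beta v_i^p/2\qquad\text{when }i\text{ is fast}.\tag{16}$$
A slow point has $|r_i|\le2C_1/R$. An intact point has $\|Wx_i\|\le3$, so (4) gives $|\dot q_i-r_i|\le2\beta+3/R$. Thus every intact point, fast or slow, satisfies
$$\dot q_i+C/R\ge\max\{r_i,0\}.\tag{17}$$

*Movement at small weight.* Put $\omega_i:=e^{\Lambda(Q-q_i)}$, so that $\omega_i\le\lambda_i\le2\omega_i$ by (3). Fix $t$, and fix the threshold $h:=c_2\beta R/t^p$ for a small constant $c_2$. At any time in $[t_0,t]$, call $i$ *light* if $\omega_i<h$, and *heavy* otherwise. Almost everywhere on this interval,
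$$\bigl(\min\{\omega_i,h\}\bigr)'=\Lambda\,\omega_i\,\mathbf 1[\omega_i<h]\,(\dot Q-\dot q_i).$$
Let $J_i\subseteq[t_0,t]$ be the interval on which $i$ is intact. Integrating over $J_i$, and using $\dot Q\ge0$ and (15), we get
$$\int_{J_i}\omega_i\mathbf 1[\omega_i<h]\,(\dot q_i+C/R)\le h\bigl(Q(t)+1/\Lambda+Ct/R\bigr)\le Cht/R .$$
The integrand is nonnegative by (17). By (16) and (17), the integral of $v_i^p$ over the times in $J_i$ at which $i$ is fast and light is therefore at most $Cht/(\beta R)$. By Hölder's inequality, the integral of $v_i$ over these times is at most
$$t\left(\frac{Ch}{\beta R}\right)^{1/p}=(Cc_2)^{1/p}\le\kappa/16 .$$

The interval $[0,t_0]$ contributes at most $\kappa/4$ to $\int v_i$. The slow times contribute at most $C_1T/R\le C_1\varepsilon_1\le\kappa/16$. So each of the $M(t)$ points that ceased to be intact traveled at least $\kappa/8$ while it was both intact and heavy.

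*Movement at large weight.* At a given time, let $S$ be the set of intact heavy points, and suppose that it is nonempty. Testing $G$ against $F_S$, and using (10) and (3), gives
$$2\kappa h|S|\le2g|S|^{1/p}+8\eta .$$
Since $\eta\le\beta\le g/c_1$, this yields $|S|^{1-1/p}\le Cg/h$. By (9) and Hölder's inequality,
$$\sum_{i\in S}v_i\le|S|^{1-1/p}\le C\dot Q/h .$$
Integrating over $[t_0,t]$ gives $\kappa M(t)/8\le CQ(t)/h$. Together with (15), this proves (14).

**Step 5: closing the argument.** By (14), for sufficiently small $\varepsilon_1$,
$$\int_{t_0}^{T'}\frac{2M(t)^{1/p}}{t^2}\,dt\le C\left(\frac T{\beta R^2}\right)^{1/p}=C\varepsilon_1^{1/p}\le1 .$$
Since $\log(T/t_0)\le L$, the first term in (12) integrates to at least $-1$. Therefore
$$\psi(T')\ge(\kappa/8)\,e^{-3/t_0-2}>\psi_* .$$
By continuity and the maximality of $T'$, we conclude that $T'=T$.

**Step 6: keeping the margin.** For every $p\in(2,\infty]$, we now have
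$$Q(T)\ge\psi_*\beta T\ge\psi_*\varepsilon_1\varepsilon^2/L^2,\qquad\|W(T)\Pi\|_p\le5R,\qquad\|a(T)\|\le2 .$$
By (6), $Q\le g\|W\Pi\|_p$ from time $T$ on. Lemma 2 with $t_1=T$ and $B_1=5R$ completes the proof. ∎

*Proof of Thm. 2.* Write $X^\top X=I_n+E$. By Assumption 1, the entries of $E$ have absolute value at most $\mu$. Let $\xi_i$ be the columns of $X(X^\top X)^{-1/2}$, and let $u_i:=x_i-\xi_i$. The numbers $\xi_i^\top u_j$ are the entries of
$$(I_n+E)^{1/2}-I_n=\tfrac12E-\tfrac12E\bigl(I_n+(I_n+E)^{1/2}\bigr)^{-2}E .$$
Their absolute values are at most $\mu/2+n\mu^2/2\le\mu$. Each $u_j$ lies in the span of the $\xi_i$, so $\|u_j\|\le\sqrt n\mu\le\beta$.

Thus Lemma 5 applies with $I=[n]$. By (8), every limit direction satisfies $\|\bar W\|_F^2\ge cn^{1-2/p}/L^4$. Since $\|\bar W\|_p=1$, Hölder's inequality gives $s_1^2+\dots+s_r^2\le r^{1-2/p}$. Dividing the two bounds proves the theorem. ∎

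*Proof of Thm. 4.* Use the distribution (1), with $\beta$ as in Lemma 5. It has margin $\Delta$ in the direction $e_1$, and we may assume that $\Delta\le\beta/2$.

With probability at least $1-\delta/2$, the sample contains the positive point $x_+:=\Delta e_1+\beta e_2/2$, and its negative examples have distinct identifiers $J_i$. Lemma 5 then applies, with $I$ the set of negative examples and $\xi_i=e_{J_i}$. If the constant in the theorem is small enough, it gives $\liminf\gamma\ge3\Delta$.

Let $x=x_+-2\Delta e_1+e_J$ be a negative example whose identifier is not in the sample. Then $W(t)e_J=W(0)e_J$, so
$$\frac{N_\theta(x)}{\|a\|\|W\|_p}\ge\gamma(\theta)-2\Delta-\frac{\|W(0)\|_\sigma}{\|W\|_p}.$$
The right side is positive for all large $t$. So every such example is misclassified, and the error is at least $\frac12\bigl(1-\frac n{d-2}\bigr)\ge\frac12-\frac nd$. ∎

## D Proof of Thm. 5

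By rescaling the layers and the AM–GM inequality, a solution of (2) minimizes $\prod_l\|W_l\|_p$ among feasible networks. We first bound this product.

Take a Hadamard matrix whose order $h\in(n,2n]$ is a power of two. Use two blocks of $h$ neurons, one for each class. Let $z_i$ be the $i$-th nonconstant column of the Hadamard matrix, normalized and placed in the block of $y_i$. The $z_i$ are orthonormal, so $W:=\sum_iz_ie_i^\top(X^\top X)^{-1}X^\top$ has $\|W\|_p\le2R$.

Let $a$ equal $\pm(2h)^{-1/2}$ on the two blocks. Then $y_ia^\top\sigma(Wx_i)=1/(2\sqrt2)$. For $k\ge3$, extend the network as Timor et al. (2023) do, by the layers $(a,-a)^\top,I_2,\dots,I_2,(1,-1)$. For every $k\ge2$, we conclude that a solution of (2) satisfies
$$\prod_l\|W_l\|_p^2\le128\,R^2\,2^{2(k-2)/p}.\tag{18}$$

Next, let $\mathcal A(u,v)$ be the area of the parallelogram spanned by nonnegative vectors $u$ and $v$, and let $P$ project onto their span. We claim that every matrix $V$ satisfies
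$$\mathcal A(\sigma(Vu),\sigma(Vv))\le\tfrac12\|VP\|_F^2\,\mathcal A(u,v)\le2^{-2/p}\|V\|_p^2\,\mathcal A(u,v).\tag{19}$$
The second inequality is Hölder's. The first is trivial if $u$ and $v$ are dependent.

Otherwise, let $K$ and $K'$ be the Gram matrices of the pair before and after the layer. The off-diagonal entry of $K^{-1}$ is nonpositive, so $\sigma(z)^\top K^{-1}\sigma(z)\le z^\top K^{-1}z$ for all $z\in\mathbb R^2$. Apply this to $z=(w^\top u,w^\top v)$ for each row $w$ of $V$, and sum. This gives $\operatorname{tr}(K'K^{-1})\le\|VP\|_F^2$. The AM–GM inequality for the two eigenvalues of $K'K^{-1}$ proves (19).

Let $x,x'$ be oppositely labeled inputs. Apply (19) to layers $2,\dots,k-1$. Then apply its first inequality to the matrix with rows $W_k$ and $-W_k$, after which the area is at least 1. Using (18), we get
$$1\le\|W_1x\|\,\|W_1x'\|\;2^{-2(k-2)/p}\prod_{l\ge2}\|W_l\|_p^2\le128R^2\,\frac{\|W_1x\|\,\|W_1x'\|}{\|W_1\|_p^2}.$$
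Sum over $n/2$ disjoint pairs, and use $\|X\|_\sigma\le2$. The result is $\|W_1\|_F^2\ge n^{1-2/p}\|W_1\|_p^2/512$. Hölder's inequality finishes the proof as in Thm. 2. ∎

## E Proof of Thm. 6

All constants here are absolute. We fix $\pi_0$ first, and then the constants $c,C$ of the statement. Put $\zeta:=d^{1/2-1/p}/\sqrt n$. Let $n_-$ be the number of negative examples, and let
$$A:=\sum_{i:\,y_i=-1}(\xi_i\xi_i^\top-I_d/d).$$
The following events hold together with probability at least $0.9$.

1. We have $d\le n_-\le2\pi_0n$.
2. We have $\|A\|_\sigma\le C_0\sqrt{n_-/d}$ with $C_0\geq1$. This is the sub-Gaussian covariance bound (Vershynin, 2018, Thm. 4.6.1).
3. For every $i$, we have $|\xi_i^\top A\xi_i-\mathbf 1[y_i=-1]|\le1/4$.
4. For every network with $\|a\|=\|W\|_p=1$, its empirical and population means on the positive class differ by at most $C_1\zeta$.

For event 3, condition on $\xi_i$. The other points contribute independent centered terms with sub-exponential norm $O(1/d)$. Bernstein's inequality and a union bound suffice, because $n\le cd^2/\log d$. Event 4 follows from $\|W\|_F\le2d^{1/2-1/p}$, the Rademacher bound of Appendix B, and Markov's inequality. The constants $C_0$ and $C_1$ do not depend on $\pi_0$.

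Set
$$\tau:=\frac{\sqrt{d/n_-}}{2C_0},\qquad\Sigma_+:=(1+\tau/2)I_d,\qquad\Sigma_-:=I_d+\tau A .$$
Both matrices have their spectrum in $[1/2,3/2]$. By event 3,
$$y_i\Bigl(\sqrt{\xi_i^\top\Sigma_+\xi_i}-\sqrt{\xi_i^\top\Sigma_-\xi_i}\Bigr)\ge\tau/10\qquad\text{for all }i.$$

Give half of the neurons output weight $1/\sqrt m$ and incoming weights $\mathcal N(0,\Sigma_+/m)$. Give the others output weight $-1/\sqrt m$ and incoming weights $\mathcal N(0,\Sigma_-/m)$. All of them ignore the first coordinate. As $m\to\infty$, the outputs converge to a fixed positive multiple of the difference above. Also, $W^\top W$ converges to $(\Sigma_++\Sigma_-)/2$ on the noise coordinates. For large widths, the optimal normalized margin is therefore at least a constant times $\tau d^{-1/p}$, and hence at least $c_1\zeta/\sqrt{\pi_0}$.

Choose $\pi_0$ so that $c_1/\sqrt{\pi_0}\ge C_1+1$. Normalize a solution of (2) to have $\|a\|=\|W\|_p=1$. By event 4, its population mean on the positive class is at least $\zeta$.

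The network is 1-Lipschitz, so its mean on the negative class is at least $\zeta-2\Delta$. By the Poincaré inequality on the sphere, its variance there is at most $1/(d-1)\le2\Delta^2$. Finally, $\zeta\ge\Delta/\sqrt c$. For small $c$, Chebyshev's inequality shows that the network is positive on at least $99\%$ of the negative class. ∎
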